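# Time–space tradeoffs for approximate all-pairs Hamming distances and 0-1 matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kowaluk, Lingas and Persson gave a fast algorithm that approximates within $1+\delta$ all Hamming distances between two sets of $n$ points in $\{0,1\}^d$. It stores a sketch of every point. We prove unconditional lower bounds on the number $T$ of input probes that any randomized algorithm with $S$ bits of working memory needs for this task. Let $d\le n$, $d^{-1/2}\le\delta<1/2$ and $\mathrm{polylog}\,n\le S\le d/\log n$. We show that $T=\Omega(n^2(d/S+1/\delta))$. If also $S\le c/(\delta^2\log n)$ for a small constant $c$, then $T=\Omega(n^2\sqrt{d/S}/\delta)$.

We give an algorithm whose number of probes matches these bounds up to polylogarithmic factors whenever $\delta\ge d^{-1/4}$ or $S\le\sqrt d$. For $S\le\delta^2d$, its running time matches them too. In particular, the memory needed for running time $\tilde O(n^2/\delta^2)$ is $\tilde\Theta(\delta^2d)$. The bounds carry over to the approximate 0-1 matrix product of the same authors.

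## 1 Introduction

Kowaluk, Lingas and Persson show in [14] how to approximate within $1+\delta$ the Hamming distances between the rows of an $n\times d$ 0-1 matrix and the columns of a $d\times n$ 0-1 matrix in time $\tilde O(nd/\delta^3+n^2/\delta^2)$. They deduce an approximation of the matrix product. Its error for a row $a$ and a column $b$ is at most $\epsilon\min\{\mathrm{ham}(a,b),\,d-\mathrm{ham}(a,b)\}$.

Their method replaces each row and column by a short sketch, in the manner of [15]. The sketches occupy $\tilde\Theta(n/\delta^3)$ bits in total. Any sketch of this accuracy needs $\Omega(\delta^{-2})$ bits per point when $d\ge\delta^{-2}$ [17]; see [11] for related bounds on sketching whole point sets. With only $S$ bits of memory, one can sketch one block of points at a time. Even with sketches of optimal size, this reads about $n^2d/(\delta^2S)$ input bits.

We ask how far the time and the memory can be reduced together. If the exponent of matrix multiplication is 2, then for $d\le n$ even the exact distances can be computed in time $n^{2+o(1)}$. When memory is limited, much stronger lower bounds can be proved without any hypothesis.

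For exact products, such bounds are classical. Using the method of Borodin and Cook [6], Abrahamson proved $T^2S=\Omega(n^6)$ for the arithmetic product of $n\times n$ matrices [2]. He also gave a tradeoff for the Boolean product, based on sparse random matrices [1]. Further classical and quantum tradeoffs for Boolean products appear in [4, 13]. The proofs of these results rely on exact outputs. We know of no published time–space lower bound for the two approximate problems of [14].

### 1.1 Our contributions

Let $d\le n$, $d^{-1/2}\le\delta<1/2$ and $\log n\le S\le d/\log n$. A *probe* reads one input bit. We prove three lower bounds on the number $T$ of probes. They allow arbitrary computation between probes and any order of the outputs.

1. $T=\Omega(n^2d/S)$. This holds for every finite approximation factor.
2. $T=\Omega(n^2/\delta)$.
3. $T=\Omega(n^2\sqrt{d/S}/\delta)$, provided that $S\le c/(\delta^2\log n)$ for a small constant $c>0$.

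The third bound is our main result. We complement the bounds with an algorithm, which gives Table 1.

| Range | Optimal number of probes |
|---|---|
| $S\le c/(\delta^2\log n)$, or $S\le\sqrt d$ | $\tilde\Theta\big(n^2(d/S+\sqrt{d/S}/\delta)\big)$ |
| $S\ge\delta^{-3}$, or $\delta\ge d^{-1/4}$ | $\tilde\Theta\big(n^2(d/S+1/\delta)\big)$ |

**Table 1.** Tight bounds under the assumptions above, for $S$ at least a fixed power of $\log n$.

For example, let $d=n$, $\delta=n^{-2/5}$ and $S=\sqrt n$. The optimal number of probes is $\tilde\Theta(n^{2.65})$. In the same space, exact distances in dimension $\delta^{-2}$ take only $\tilde O(n^{2.55})$ probes. So dimension reduction has a polynomial cost when the reduced points cannot be stored.

A special case of our algorithm has *running time* $\tilde O(n^2(d/S+\delta^{-2}))$. For $S\le\delta^2d$, this is optimal up to polylogarithmic factors, and it saves the factor $\delta^{-2}$ of blockwise sketching. Hence the memory in [14] can be lowered from $\tilde\Theta(n/\delta^3)$ to $\tilde O(\delta^2d)$ bits with running time $\tilde O(n^2/\delta^2)$, and no substantially smaller memory permits that time.

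All these bounds transfer to the approximate 0-1 matrix product. We do not determine the tradeoff when $\delta<d^{-1/4}$ and $S$ lies roughly between $\delta^{-2}$ and $\delta^{-3}$.

### 1.2 Techniques

The lower bounds use the Borodin–Cook method. The first two follow from short arguments on sparse random matrices, in the spirit of [1].

For the third, we hide about $\delta^{-2}$ live coordinates among the $d$ coordinates and fill only these with sparse random bits. As in the gap-Hamming problem [17], the random fluctuations of the distances exceed the permitted error. The algorithm has too little memory to retain the live coordinates, and the sparsity makes them expensive to find again. An anti-concentration inequality then shows that a short computation cannot guess many distances.

Our algorithm gives each point a few hubs, as in distance oracles [16], and finds them by locality-sensitive hashing [10, 15]. It computes distances to hubs exactly and then corrects them. Correcting the value at a nearby center is also the idea behind multiplying clustered matrices [12]. We estimate the corrections by importance sampling (cf. [7]), with an adaptive rule that lets many rows share the probes made in one column.

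### 1.3 Paper organization

Section 2 defines the model. Section 3 proves the first two lower bounds, and Section 4 proves the third. Section 5 gives the algorithm. Section 6 treats 0-1 matrix multiplication, and Section 7 states what remains open. The anti-concentration inequality is proved in the Appendix.

## 2 Preliminaries

The input consists of an $n\times d$ 0-1 matrix $A$ with rows $a_i$ and a $d\times n$ 0-1 matrix $B$ with columns $b_j$. A *line* is a row of $A$ or a column of $B$. An *entry* is a triple $(i,j,W)$. It is *correct* if
$$\mathrm{ham}(a_i,b_j)/(1+\delta)\le W\le(1+\delta)\,\mathrm{ham}(a_i,b_j).$$

We write $[r]=\{1,\dots,r\}$ and $\log=\log_2$. The operator norm and the Frobenius norm are $\|M\|$ and $\|M\|_F$. A tilde hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-\alpha}$ for any desired constant $\alpha$. Throughout, $n$ is sufficiently large, $S$ is an integer, and
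$$d\le n,\qquad d^{-1/2}\le\delta<\tfrac12,\qquad \log n\le S\le d/\log n. \tag{1}$$

A deterministic algorithm with $T$ probes and space $S$ is a branching program with layers $0,\dots,T$, each of at most $2^S$ nodes. Every non-final node probes one input bit and has two edges to the next layer. An edge may print any list of entries. A randomized algorithm is a distribution over such programs. On every input, it must with probability at least $2/3$ print exactly one entry for each pair $(i,j)$, all of them correct.

This model includes any random access machine with read-only input, write-only output and $S$ bits of working memory. Reading $O(\log n)$ bits at a time affects the bounds only by a logarithmic factor.

We use the Chernoff, Bernstein and Bellare–Rompel [5] inequalities.

**Fact 1.** Let $Z$ be a sum of random variables.

(a) Suppose they are independent and lie in $[0,1]$. Then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge\mathbb EZ$, and $\Pr[Z\le(1-\gamma)\mathbb EZ]\le e^{-\gamma^2\mathbb EZ/2}$ for $0<\gamma<1$.

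(b) Suppose they are independent and each is within $\beta$ of its mean. Then $\Pr[|Z-\mathbb EZ|\ge t]\le2\exp(-t^2/(2\operatorname{Var}Z+\beta t))$.

(c) Suppose they lie in $[0,1]$ and are $k$-wise independent for an even $k\ge4$. Then $\Pr[|Z-\mathbb EZ|\ge t]\le8((k\,\mathbb EZ+k^2)/t^2)^{k/2}$.

The next lemma is the Borodin–Cook argument [6]. The *counted* entries in it are either all entries or only those with value $W=0$. We assume that a decision tree never probes a bit twice.

**Lemma 1.** Consider a random input and an event $G$ with $\Pr[G]\ge0.9$. Let $q,m$ be positive integers, and let $2m\le R\le n^2$. Suppose that:

1. whenever $G$ holds, every correct output contains at least $R$ counted entries;
2. for every decision tree of depth at most $q$ whose leaves list counted entries for $m$ distinct pairs, the probability that $G$ holds and all listed entries are correct is at most $2^{-4S}$.

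Then every algorithm with space $S$ has $T\ge qR/(2m)$.

*Proof.* Suppose $T<qR/(2m)$. Fix a deterministic program that is correct on the random input with probability at least $2/3$. Cut it into $\lceil T/q\rceil\le R/m$ segments of at most $q$ probes each. If the program is correct and $G$ holds, then some segment prints $m$ correct counted entries for distinct pairs.

At most $n^22^S\le2^{3S}$ nodes start a segment. Each defines a decision tree that lists the first $m$ counted entries printed for distinct pairs; shorter lists are completed arbitrarily. A union bound gives $2/3-0.1\le2^{-S}$, a contradiction. ∎

**Lemma 2.** Consider $m$ distinct pairs $(i,j)$, and suppose that at most $\sqrt m/5$ lines are marked. Call a line *usable* if it is unmarked and occurs in at most $2\sqrt m$ of the pairs. Then at least $m/4$ pairs have a usable column, or at least $m/4$ pairs have a usable row.

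*Proof.* At most $\sqrt m/5+\sqrt m/2=0.7\sqrt m$ rows are unusable, and the same holds for columns. So fewer than $m/2$ pairs have two unusable lines. ∎

## 3 Lower bounds via sparse random matrices

The first bound uses only the fact that a correct entry is zero exactly when the distance is zero.

**Theorem 1.** Under (1), every algorithm with space $S$ has $T=\Omega(n^2d/S)$. This remains true if $1+\delta$ is replaced by any finite factor.

*Proof.* Choose two disjoint sets of $\lfloor d/2\rfloor$ coordinates. The rows are supported on the first set and the columns on the second. Within these supports, the bits are independent and equal 1 with probability $1/d$. Thus $\mathrm{ham}(a_i,b_j)=0$ exactly when both lines are zero.

Each line is zero with probability at least $1/2$. Let $G$ be the event that at least $n/3$ rows and at least $n/3$ columns are zero. Then $\Pr[G]\ge0.9$. We count the zero entries and set
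$$R=n^2/9,\qquad k=12S,\qquad m=k^2,\qquad q=k\lfloor d/2\rfloor.$$
By (1), $2m\le R$.

Fix a leaf of a decision tree of depth at most $q$. Its $k^2$ pairs involve at least $2k$ lines. These lines contain at least $2k\lfloor d/2\rfloor-q\ge kd/3$ unprobed random bits. If the listed entries are correct, all these bits are zero. Conditioned on the leaf, this has probability at most $e^{-k/3}\le2^{-4S}$. Lemma 1 yields the theorem. ∎

**Theorem 2.** Under (1), every algorithm with space $S$ has $T=\Omega(n^2/\delta)$.

*Proof.* Set $w=1/(10\delta)$ and $\theta=w/d$. We may assume that $w\ge C\log n$ for a large constant $C$. Otherwise Theorem 1 suffices, since $d/S\ge\log n$. Let all input bits be independent and equal 1 with probability $\theta$.

Given a set $I$ of rows, a coordinate is *private* to a row of $I$ if that row is the only one in $I$ with a 1 there. Call $A$ *expanding* if every row has at most $2w$ ones, and every set of $k\le d/(10w)$ rows has at least $kw/2$ private coordinates in total.

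For a fixed set of this size, each coordinate is independently private with probability $k\theta(1-\theta)^{k-1}\ge0.9k\theta$. By Fact 1(a), the set fails with probability $e^{-\Omega(kw)}$. A row has too many ones with probability at most $e^{-w/3}$. There are at most $n^k$ sets of size $k$, so $A$ is expanding with probability $1-o(1)$. Let $G$ be the event that both $A$ and $B^\top$ are expanding.

On $G$, all distances are at most $4w$. Since $4w\delta<1/2$, rounding a correct entry gives the exact distance. We count all entries and set
$$R=n^2,\qquad m=\lceil128Sd/w^2\rceil,\qquad q=\lfloor mw/32\rfloor.$$
By (1), $2\sqrt m\le d/(10w)$ and $2m\le n^2$.

Fix a leaf of a tree of depth at most $q$, and apply Lemma 2 with no marked lines. By symmetry, assume that at least $m/4$ listed pairs have a usable column. Keep only these pairs. From every column with exactly two kept pairs, discard one. At least $m/8$ pairs remain. Let $I_j$ be the set of rows now paired with column $j$.

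Condition on the leaf and on an expanding $A$. For $i\in I_j$, consider the unprobed bits of $b_j$ at coordinates private to $a_i$ within $I_j$. Let $s_{ij}$ be their number and $Z_{ij}$ their sum. These sets of bits are disjoint, and
$$\sum_{i,j}s_{ij}\ge\frac m8\cdot\frac w2-q\ge\frac{mw}{32}.$$

Condition also on all other bits of $B$. For $i\in I_j$, we then have
$$\mathrm{ham}(a_i,b_j)=\text{constant}+\sum_{i'\in I_j}Z_{i'j}-2Z_{ij}.$$
The eigenvalues of this linear system lie in $\{-2,|I_j|-2\}$. As $|I_j|\ne2$, the exact distances determine every $Z_{ij}$.

The $Z_{ij}$ are independent binomial variables with means $s_{ij}\theta\le2w^2/d\le1/50$. Hence the most likely value of each is 0, which has probability at most $e^{-\theta s_{ij}}$. So all rounded entries equal the distances with probability at most $e^{-\theta mw/32}\le e^{-4S}$. Lemma 1 gives $T=\Omega(n^2w)$. ∎

## 4 A lower bound via hidden coordinates

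In the proof of Theorem 2, the rows paired with one column had nearly disjoint supports. Now the supports may overlap heavily, and we need a bound for several overlapping sums at once.

**Lemma 3.** Let $M$ be a real matrix with $k$ rows whose columns have Euclidean norm at most $\sigma>0$. Let $y$ have independent 0-1 coordinates, each equal to 1 with probability $\theta\le1/2$. For every $v\in\mathbb R^k$ and $\Delta\ge0$,
$$\Pr\big[\|My-v\|_\infty\le\Delta\big]\le\exp\left(\frac{k\Delta^2}{2\sigma^2}-\frac{\theta\|M\|_F^2}{6\sigma^2+3\theta\|M\|^2}\right).$$

The proof is in the Appendix.

In this section, assume that $S\le c/(\delta^2\log n)$ for a sufficiently small constant $c>0$. Set
$$h=\frac1{5000\,\delta^2},\qquad m=10^4S,\qquad\theta=2000\sqrt{\frac d{hm}},$$
$$w=\theta h,\qquad\sigma^2=\theta w,\qquad q=\left\lfloor\frac d{1200\,\theta}\right\rfloor.$$
Then $h\le d$, and $h\ge Cm\log n$ for a constant $C$ as large as we wish. Consequently,
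$$\theta\ge\frac{2000}{\sqrt m},\qquad w\ge\frac{2000h}{\sqrt m}\ge2000\sqrt m,\qquad\sigma^2\ge4800,\qquad q\le\frac{mw}{9600}. \tag{2}$$
Until the proof of Theorem 3, assume also that $\theta\le1/2$.

**The random input.** Each coordinate is independently *live* with probability $h/d$. Let $J$ be the set of live coordinates. Each position of $A$ and $B$ receives an independent *underlying bit*, equal to 1 with probability $\theta$. The input bit equals the underlying bit if its coordinate is live, and is 0 otherwise.

Let $x_i=(A_{iu}-\theta)_{u\in J}$. Call $(J,A)$ *regular* if, for all $i\ne i'$:

- $a_i$ has between $w/2$ and $2w$ ones, and $\mathrm{ham}(a_i,a_{i'})\ge w/2$;
- $\langle x_i,x_i\rangle\le2w$ and $|\langle x_i,x_{i'}\rangle|\le w/(2\sqrt m)$.

Let $G$ be the event that both $(J,A)$ and $(J,B^\top)$ are regular.

**Lemma 4.** We have $\Pr[G]\ge0.9$. Further, let $(J,A)$ be regular, let $I$ be a set of $k\le2\sqrt m$ rows, and let $X_I$ be the matrix with rows $x_i$ for $i\in I$. Then $\|X_I\|^2\le3w$, and for every $Z\subseteq J$,
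$$\sum_{i\in I}\sum_{u\in Z}A_{iu}\le\theta k|Z|+\sqrt{3wk|Z|}. \tag{3}$$

*Proof.* Each of the four quantities in the definition is a sum of independent terms, one for each $u\in[d]$. The first three have terms in $[0,1]$ and means $w$, $2(1-\theta)w$ and $(1-\theta)w$. By Fact 1(a), their bounds fail with probability $e^{-\Omega(w)}$.

The fourth has mean-zero terms in $[-1,1]$ and variance at most $\theta^2h=\sigma^2$. For $t=w/(2\sqrt m)$, we have $t^2/\sigma^2=h/(4m)$ and $t\ge h/m$. By Fact 1(b), its bound fails with probability at most $2e^{-h/(9m)}$. Since $w\ge h/m\ge C\log n$, a union bound proves the first claim.

Every row of $X_IX_I^\top$ has absolute sum at most $2w+kw/(2\sqrt m)\le3w$. Hence $\|X_I\|^2\le3w$. The left side of (3) equals $\theta k|Z|+\mathbf 1^\top X_I\mathbf 1_Z$, which gives (3). ∎

Fix a decision tree of depth at most $q$. Call a line *full* if the tree probes it in more than $h/100$ live coordinates. The full lines are determined by $J$ and the leaf reached.

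**Lemma 5.** With probability at least $1-3e^{-h/3600}$, at most $\sqrt m/5$ lines are full.

*Proof.* We reveal the randomness as the tree runs. Each probe reveals its underlying bit. A coordinate becomes *tested* when one of its underlying bits is revealed to be 1, or when it has received $\lceil1/\theta\rceil$ probes in total. At that moment we reveal whether it is live.

This information answers every probe, because an underlying 0 gives the answer 0 in any case. Each newly revealed variable is independent of the earlier ones.

We have $q\theta\le d/1200$. Except with probability $e^{-d/3600}$, at most $d/600$ probes reveal a 1. In that case at most $d/600+q\theta\le d/400$ coordinates are tested. Except with probability $e^{-h/1200}$, at most $h/200$ of the first $\lfloor d/400\rfloor$ tested coordinates are live. Finally, $|J|\le2h$ except with probability $e^{-h/3}$.

Suppose that all three bounds hold. Then every full line has more than $h/200$ probes at untested live coordinates. An untested coordinate has received fewer than $1/\theta$ probes, so there are at most $2h/\theta$ such probes. The number of full lines is therefore at most $400/\theta$, which is at most $\sqrt m/5$ by (2). ∎

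**Lemma 6.** Suppose that each leaf lists entries for $m$ distinct pairs. Condition on $J$ and on a leaf for which at most $\sqrt m/5$ lines are full. The probability that $G$ holds and all listed entries are correct is at most $e^{-m/2400}$.

*Proof.* Mark the full lines and apply Lemma 2. By symmetry, assume that $m'\ge m/4$ listed pairs have a usable column. Below, $j$ ranges over the usable columns that occur in listed pairs. Let $I_j$ be the set of rows listed with $j$, and let $k_j=|I_j|$. Thus $k_j\le2\sqrt m$ and $\sum_jk_j=m'$.

Condition also on $A$. We may assume that $(J,A)$ is regular, since otherwise $G$ fails. The unprobed live bits of $B$ are still independent, and each equals 1 with probability $\theta$.

*The linear forms.* Define a matrix $M_j$ with columns indexed by $J$. If $k_j=1$, it consists of the single row in $I_j$. Otherwise, form $\lfloor k_j/2\rfloor$ disjoint pairs $\{i,i'\}\subseteq I_j$, and let the rows of $M_j$ be the differences $a_i-a_{i'}$.

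In both cases the entries of $M_j$ lie in $\{0,\pm1\}$. It has between $k_j/3$ and $k_j$ rows, each with at least $w/2$ nonzero entries. Since $a_i-a_{i'}=x_i-x_{i'}$ on $J$, regularity and Lemma 4 give
$$\|M_j\|^2\le6w,\qquad\|M_j\|_F^2\ge k_jw/6.$$

*Deleting coordinates.* Let $Z_j$ consist of the live coordinates probed in $b_j$, together with the coordinates at which more than $\sigma^2$ rows of $I_j$ have a 1. There are at most $h/100$ coordinates of the first kind, since $b_j$ is not full. There are at most $2wk_j/\sigma^2=2k_j/\theta$ of the second kind. By (2),
$$\theta|Z_j|\le\frac w{100}+4\sqrt m\le\frac w{50},\qquad\sum_j|Z_j|\le q+\frac{2m'w}{\sigma^2}\le\frac{m'w}{1200}.$$

Obtain $M'_j$ from $M_j$ by deleting the columns in $Z_j$ and the zero columns. Column $u$ of $M_j$ has at most $\sum_{i\in I_j}A_{iu}$ nonzero entries. Hence every column of $M'_j$ has norm at most $\sigma$. By (3) and the Cauchy–Schwarz inequality, the total number of deleted nonzero entries is at most
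$$\sum_j\theta k_j|Z_j|+\sqrt{3wm'\sum_j|Z_j|}\le\frac{m'w}{50}+\frac{m'w}{20}.$$
It follows that $\sum_j\|M'_j\|_F^2\ge m'w/12$.

*Anti-concentration.* Let $y_j$ be the restriction of $b_j$ to the columns of $M'_j$. Condition on all bits of $B$ outside the vectors $y_j$. If $k_j=1$, the listed distance is a constant minus $M'_jy_j$. Otherwise, the vector of differences of paired distances is a constant vector minus $2M'_jy_j$.

On $G$, every distance is at most $4w$, so a correct entry has error at most $\Delta=4\delta w$. Thus, in both cases, $G$ and correctness imply $\|M'_jy_j-v_j\|_\infty\le\Delta$ for a vector $v_j$ fixed by the conditioning.

The $y_j$ are independent. Also, $6\sigma^2+3\theta\|M'_j\|^2\le24\sigma^2$ and $\Delta^2/(2\sigma^2)=8\delta^2h=1/625$. By Lemma 3, the probability in question is at most
$$\exp\left(\frac{m'}{625}-\frac{\theta\,m'w/12}{24\sigma^2}\right)=\exp\left(\frac{m'}{625}-\frac{m'}{288}\right)\le e^{-m'/600}\le e^{-m/2400}.\qquad∎$$

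**Theorem 3.** There is a constant $c>0$ such that, under (1), every algorithm with space $S\le c/(\delta^2\log n)$ has
$$T=\Omega\left(\frac{n^2}{\delta}\sqrt{\frac dS}\right).$$

*Proof.* If $\theta>1/2$, then $\delta^{-2}=O(d/S)$ and Theorem 1 gives the bound.

Otherwise, by Lemmata 5 and 6, the probability in condition 2 of Lemma 1 is at most $3e^{-h/3600}+e^{-m/2400}\le2^{-4S}$. Lemma 4 gives $\Pr[G]\ge0.9$, and we have $2m\le h\le n^2$. Lemma 1 with $R=n^2$ yields
$$T\ge\frac{qn^2}{2m}=\Omega\left(\frac{n^2d}{\theta m}\right)=\Omega\left(n^2\sqrt{dh/m}\right).$$
Substituting $h$ and $m$ completes the proof. ∎

## 5 Approximate all-pairs Hamming distances in small space

We begin with a standard form of locality-sensitive hashing (cf. [10, 15]).

**Lemma 7.** One can draw $O(\log^2n)$ random functions $g$ on $\{0,1\}^d$, each with an $\tilde O(1)$-bit description and value and computable in time $\tilde O(d)$ and space $\tilde O(1)$, such that the following holds w.h.p. for some $\kappa=O(\log n)$. For any two lines $a,b$, there is a $g$ with $g(a)=g(b)$ such that every line $z$ with the same value satisfies
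$$\mathrm{ham}(a,z)+\mathrm{ham}(b,z)\le\kappa\,\mathrm{ham}(a,b).$$

*Proof.* Fix a prime $P\in[2d,4d]$. For a power of two $t$, choose $U\subseteq[d]$ by including the coordinates pairwise independently with probability $1/t$. Choose a uniform residue $\xi$, and let $\varphi(x)=\sum_{u\in U}x_u\xi^u\bmod P$. This function has an $O(\log n)$-bit description for the values of $t$ used below.

Points at distance $H$ receive different values with probability at most $H/t$. If $H\ge t$, the second moment bound shows that $U$ contains a coordinate where they differ with probability at least $1/2$. In that case the difference of their values is a nonzero polynomial in $\xi$ of degree at most $d$. So the values differ with probability at least $1/4$.

Let $g$ be the concatenation of $k=\Theta(\log n)$ independent copies of $\varphi$. Points at distance at least $t$ collide with probability at most $(3/4)^k$. Points at distance at most $t/(2k)$ collide with probability at least $1/2$.

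Draw $k$ such functions for every power of two $t\le4kd$. For a pair at distance $H\ge1$, use $t\in[2kH,4kH)$. For $H=0$, use $t=1$. A union bound gives the lemma with $\kappa=8k$. ∎

The next lemma estimates the intersections of one set with $K$ other sets. Estimating them separately would take about $K/\eta^2$ queries.

**Lemma 8.** Let $X_1,\dots,X_K,Y\subseteq[d]$, where $K\le n$, and let $n^{-O(1)}\le\eta<1$. Suppose that numbers $D_i\ge\max\{1,|X_i|,|Y|\}$ with $D_i=O(d)$ are known. In a *pass*, we are told for $u=1,\dots,d$ which of the sets $X_i$ contain $u$.

W.h.p., all the values $|X_i\cap Y|$ can be estimated within $\eta D_i$ using $O(\log n)$ passes, $\tilde O(K)$ bits, and $\tilde O(\eta^{-2}+K/\eta)$ membership queries to $Y$.

*Proof.* Let $\rho$ be a large multiple of $\log n$, and let $\tau_i=\eta^2D_i^2/\rho$. Initially all indices are active. For a pass with active set $I$ of size $k$, set
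$$\lambda=\rho\left(\frac1{k\eta^2}+\frac1\eta\right),\qquad p_u=\lambda\sum_{i\in I:\,u\in X_i}\frac1{D_i},\qquad\pi_u=\min\{1,p_u\}.$$
Query each $u$ independently with probability $\pi_u$. Since $\sum_up_u\le\lambda k$, the pass makes $O(\rho(\eta^{-2}+K/\eta))$ queries w.h.p.

For each $i\in I$, accumulate two sums over the queried elements $u\in X_i\cap Y$:
$$E_i=\sum\frac1{\pi_u},\qquad\hat V_i=\sum\frac1{p_u\pi_u}.$$
If $\hat V_i\le4\tau_i$, we deactivate $i$ and report $E_i$. Arithmetic with $O(\log n)$ bits of precision suffices.

Let $V_i=\sum_{u\in X_i\cap Y}1/p_u$. Then $\mathbb EE_i=|X_i\cap Y|$, $\operatorname{Var}E_i\le V_i$ and $\mathbb E\hat V_i=V_i$. Terms with $p_u\ge1$ are deterministic. For $u\in X_i$ we have $p_u\ge\rho/(\eta D_i)$. So every random term of $E_i$ is at most $\eta D_i/\rho$, and every random term of $\hat V_i$ is at most $\tau_i/\rho$.

Apply Fact 1(a) to $\hat V_i$, splitting the deterministic terms into small pieces. W.h.p., index $i$ is deactivated if $V_i\le2\tau_i$, and it is not deactivated if $V_i>8\tau_i$. When $V_i\le8\tau_i$, Fact 1(b) shows that $E_i$ has error more than $\eta D_i$ with probability at most $2e^{-\rho/17}$. Thus all reported estimates are accurate w.h.p.

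To bound the number of passes, observe that
$$\sum_{i\in I}\frac{V_i}{D_i}=\sum_{u\in Y:\,p_u>0}\frac1{p_u}\cdot\frac{p_u}\lambda\le\frac{|Y|}\lambda.$$
At least half of the active indices therefore satisfy $V_i\le2D_i|Y|/(\lambda k)\le2\tau_i$. W.h.p. each pass halves the active set. ∎

The following procedure handles the columns in batches. Within the current batch, the *$g$-hub* of a line $x$ is the first column $z$ of the batch with $g(z)=g(x)$, if there is one.

**procedure** $SMALLHAM(A,B,\delta,K,L)$

*Input:* The matrices $A$ and $B$, the accuracy $\delta$, and integers $K,L\in[n]$.

*Output:* One entry for each pair of a row and a column.

1. Draw the functions of Lemma 7 and set $\eta=\delta/(12\kappa)$. Divide the rows into $\lceil n/K\rceil$ groups of size at most $K$. Divide the columns into $\lceil n/L\rceil$ batches of size at most $L$.
2. For each batch, do the following.
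   1. For every column $b$ in the batch and every $g$, store $g(b)$, the index of the $g$-hub of $b$, and the exact distance from $b$ to this hub.
   2. For each group, do the following.
      - (a) Compute and store the same data for every row in the group.
      - (b) For a row $a$ in the group and a column $b$ in the batch, consider the functions $g$ with $g(a)=g(b)$. Select the first whose hub $z$ minimizes $D=\mathrm{ham}(a,z)+\mathrm{ham}(b,z)$. Let $X=\{u:a_u\ne z_u\}$ and $Y=\{u:b_u\ne z_u\}$.
      - (c) For each such pair, print 0 if $D=0$. Otherwise compute an estimate $E$ of $|X\cap Y|$ with error at most $3\eta D$, and print $D-2E$.

The selection in (b) is recomputed from the stored data whenever it is needed. The procedure aborts if no selection is possible or if a resource bound below is exceeded.

**Lemma 9.** $SMALLHAM$ can be implemented so that, w.h.p., it succeeds with
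$$\tilde O\left(n^2\left(\frac dL+\frac1{\delta^2K}+\frac1\delta\right)\right)$$
probes and space $\tilde O(\min\{KL,\ L+K/\delta^2\})$. For $K=1$, it can be implemented in space $\tilde O(L)$ and running time $\tilde O(n^2(d/L+\delta^{-2}))$.

*Proof.* Preparing all batches takes $\tilde O(nd)$ time and $\tilde O(L)$ space. There are $O(n^2/(KL))$ combinations of a batch and a group. For each of them, step (a) takes $\tilde O(Kd)$ time. We give two implementations of step (c), each making $\tilde O(Kd+L(\eta^{-2}+K/\eta))$ probes.

*First implementation.* For each column $b$ and each $g$, run Lemma 8 on the rows that selected $g$ for $b$, using the values $D$ as the $D_i$. These rows share the set $Y$. A membership query costs two probes.

All runs share their passes. At coordinate $u$, we read the $u$-th bits of the $K$ rows and of their $\tilde O(K)$ hubs. Each column has $\tilde O(1)$ runs, which gives the probe bound. Each pair takes part in at most one run, so the space is $\tilde O(KL)$.

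If $K=1$, each run samples the elements of one set $X$ with a common probability. It can draw the gap to its next sample from a geometric distribution. For each of the row's $\tilde O(1)$ sets $X$, keep the runs in a priority queue ordered by the rank in $X$ of their next sample. A pass then takes time $\tilde O(d+L/\eta^2)$, which proves the running time bound.

*Second implementation.* For $0\le r\le\log(2d)$, choose $Q_r\subseteq[d]$ by including each coordinate with probability $2^{-r}$, with $\Theta(\log n)$-wise independence. Let $\rho$ be a sufficiently large multiple of $\log n$. For every row in the group, every hub of that row and every $r$, store $X\cap Q_r$ if it has at most $4\rho/\eta^2$ elements. This takes $\tilde O(Kd)$ probes and $\tilde O(K/\eta^2)$ bits.

For a given pair, let $r$ be the largest nonnegative integer with $2^{-r}D\ge\rho/\eta^2$, or 0 if there is none. Let $D'=2^{1-r}D$, so that $D'\le4\rho/\eta^2$. By Fact 1(c), w.h.p. both $|X\cap Q_r|$ and $|Y\cap Q_r|$ are at most $D'$, and $2^r|X\cap Y\cap Q_r|$ is within $\eta D$ of $|X\cap Y|$. For $r=0$ these statements hold with certainty. In particular, the set $X\cap Q_r$ has been stored.

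Now process the columns one at a time. For each $g$ and $r$, apply Lemma 8 to the relevant stored sets and to $Y\cap Q_r$, using the values $D'$. The passes require no probes. After multiplication by $2^r$, the total error is at most $2\eta D+\eta D$. The space is $\tilde O(L+K/\eta^2)$. ∎

**Lemma 10.** W.h.p., all entries printed by $SMALLHAM$ are correct.

*Proof.* We have $\mathrm{ham}(a,b)=D-2|X\cap Y|$, and $D\le\kappa\,\mathrm{ham}(a,b)$ by Lemma 7. So the error is at most $6\eta D\le(\delta/2)\,\mathrm{ham}(a,b)$. Finally, $1-\delta/2\ge1/(1+\delta)$. ∎

**Theorem 4.** Let $d\le n$, $d^{-1/2}\le\delta<1/2$ and $s\in[d]$. W.h.p., all distances can be approximated within $1+\delta$ in space $\tilde O(s)$ with any one of the following bounds:

1. $\tilde O\big(n^2(d/s+\sqrt{d/s}/\delta)\big)$ probes;
2. $\tilde O\big(n^2(d/s+1/(\delta^4s)+1/\delta)\big)$ probes;
3. running time $\tilde O\big(n^2(d/s+1/\delta^2)\big)$.

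*Proof.* We apply Lemmata 9 and 10. For the first bound, take $K=\lceil\sqrt{s/d}/\delta\rceil\le s$ and $L=\lfloor s/K\rfloor$. For the third, take $K=1$ and $L=s$. The second follows from the third if $s<\delta^{-2}$. Otherwise take $K=\lfloor\delta^2s\rfloor$ and $L=s$. ∎

**Corollary 1.** Assume (1) and $S\ge\log^{c'}n$ for a sufficiently large constant $c'$. Then the bounds in Table 1 hold. If $S\le\delta^2d$, the optimal running time is $\tilde\Theta(n^2d/S)$.

*Proof.* Use Theorem 4 with $s=\lfloor S/\log^{c'}n\rfloor$.

If $S\le c/(\delta^2\log n)$, its first bound matches Theorems 1 and 3. If $c/(\delta^2\log n)<S\le\sqrt d$, then $\delta^{-2}=\tilde O(d/S)$, so its first bound matches Theorem 1.

If $S\ge\delta^{-3}$ or $\delta\ge d^{-1/4}$, then $1/(\delta^4S)\le1/\delta+d/S$. So its second bound matches Theorems 1 and 2.

If $S\le\delta^2d$, its third bound matches Theorem 1. ∎

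Taking $s=\lceil\delta^2d\rceil$ in Theorem 4 gives running time $\tilde O(n^2/\delta^2)$ in space $\tilde O(\delta^2d)$. By Theorem 1, that running time requires space $\tilde\Omega(\delta^2d)$.

## 6 Approximate 0-1 matrix multiplication

Following [14], consider estimates of all inner products $\langle a_i,b_j\rangle$ with errors at most $\epsilon\min\{\mathrm{ham}(a_i,b_j),\,d'-\mathrm{ham}(a_i,b_j)\}$, where $d'$ is the inner dimension. We call such estimates an *$\epsilon$-approximate product*.

**Theorem 5.**

1. Under their respective assumptions, the lower bounds of Theorems 1–3 hold for $(\delta/4)$-approximate products of $n\times2d$ and $2d\times n$ 0-1 matrices.
2. Under its assumptions, the upper bounds of Theorem 4 hold for $\delta$-approximate products of $n\times d$ and $d\times n$ 0-1 matrices.

*Proof.* For the first part, replace every line $x$ by $(x,\bar x)$, where $\bar x$ is its complement. One probe to the old input simulates a probe to the new one. If $\mathrm{ham}(a,b)=H$, the new lines have inner product $d-H$ and distance $2H$. So subtracting the product estimate from $d$ gives $H$ with error at most $\delta H/2$. This is a correct entry.

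For the second part, we use the conversion from [14] inside each batch. Run $SMALLHAM$ with accuracy $\delta/2$, placing $\bar b$ next to each column $b$ in its batch. Also store the numbers of ones $|a|$ and $|b|$ for the current rows and columns. This changes the resource bounds only by constant factors.

Let $W$ and $W'$ be the resulting estimates of $H=\mathrm{ham}(a,b)$ and $d-H$. Print $(|a|+|b|-W)/2$ if $W\le W'$, and $(|a|+|b|-d+W')/2$ otherwise. In the first case, the error is at most $\delta H/4$, and $H\le(1+\delta/2)^2(d-H)$. Hence the error is at most $\delta\min\{H,d-H\}$. The second case is symmetric. ∎

**Remark 1.** In [14], this guarantee is compared with Sarlós's error bound $O(\epsilon\sqrt{|a||b|})$. For 0-1 matrices, the latter can be attained with far less memory.

For the current nonzero row $a$, store $O(\epsilon^{-2}\log n)$ random positions of its ones and probe each column there. Write $o=\langle a,b\rangle$. By Fact 1(b), the resulting estimate has error at most $\epsilon\sqrt{o|a|}+\epsilon^2|a|$ w.h.p. Replace the estimate by 0 if it is at most $3\epsilon^2|a|$. If $o\le\epsilon^2|a|$, the output is 0 and the error is $o\le\epsilon\sqrt{o|a|}$. Otherwise the error is at most $5\epsilon\sqrt{o|a|}$. Since $o\le|b|$, Sarlós's bound follows.

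Thus, for $n\times n$ matrices and a small constant $\epsilon$, nearly quadratic time needs only polylogarithmic space for Sarlós's guarantee. By Theorem 5, it needs space $\tilde\Omega(n)$ for the guarantee of [14].

## 7 Final remarks

Two gaps remain under (1). The first is the range $\delta<d^{-1/4}$ with $S$ roughly between $\delta^{-2}$ and $\delta^{-3}$. There, our lower bound per pair is $\Omega(d/S+1/\delta)$, while our upper bound per pair is
$$\tilde O\left(\frac dS+\min\left\{\frac{\sqrt{d/S}}\delta,\ \frac1{\delta^4S}\right\}\right).$$
The construction of Section 4 does not extend to this range, because the algorithm can then store the live coordinates.

The second gap concerns $S>\delta^2d$. In that range our matching upper bounds count probes only. We do not know whether the running time can be brought down to the number of probes.

## References

1. K. Abrahamson. A time-space tradeoff for Boolean matrix multiplication. FOCS 1990.
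2. K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43, 1991.
3. S. Aida, T. Masuda, I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.* 126, 1994.
4. P. Beame, N. Kornerup, M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. STOC 2024.
5. M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
6. A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.
7. P. Drineas, R. Kannan, M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.* 36, 2006.
8. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
9. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.
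10. P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. STOC 1998.
11. P. Indyk, T. Wagner. Approximate nearest neighbors in limited space. COLT 2018; arXiv:1807.00112.
12. J. Jansson, M. Kowaluk, A. Lingas, M. Persson. Multiplication of 0-1 matrices via clustering. arXiv:2503.19631, 2025.
13. H. Klauck, R. Špalek, R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* 36, 2007.
14. M. Kowaluk, A. Lingas, M. Persson. Approximate all-pairs Hamming distances and 0-1 matrix multiplication. arXiv:2504.14723, 2025.
15. E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30, 2000.
16. M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM* 52, 2005.
17. D. P. Woodruff. Optimal space lower bounds for all frequency moments. SODA 2004.

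## Appendix: Proof of Lemma 3

We combine the Fourier method for small-ball probabilities, due to Esseen and Halász (see [9]), with the Herbst argument for squares of Lipschitz functions (cf. [3]). We use Gross's inequality [8]: for a standard Gaussian vector and a smooth positive function $f$ that is bounded and has bounded gradient,
$$\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le2\,\mathbb E\|\nabla f\|_2^2.$$

*Proof.* Let $z=(My-v)/\sigma$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, independent of $y$. Let $M_u$ be column $u$ of $M$, and put $t_u=\langle\xi,M_u\rangle/\sigma$. Since $e^{-\|z\|_2^2/2}=\mathbb E_\xi e^{\mathrm i\langle\xi,z\rangle}$, Markov's inequality gives
$$\Pr[\|My-v\|_\infty\le\Delta]\le e^{k\Delta^2/(2\sigma^2)}\;\mathbb E_\xi\prod_u\big|1-\theta+\theta e^{\mathrm it_u}\big|.$$
For $\theta\le1/2$,
$$|1-\theta+\theta e^{\mathrm it}|^2=1-4\theta(1-\theta)\sin^2(t/2)\le e^{-2\theta\sin^2(t/2)}.$$
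So the product is at most $e^{-F(\xi)}$, where $F(\xi)=\theta\sum_u\sin^2(t_u/2)$.

The variable $t_u$ is Gaussian with mean zero and variance $s_u=\|M_u\|_2^2/\sigma^2\le1$. Hence $\mathbb E\sin^2(t_u/2)=(1-e^{-s_u/2})/2\ge s_u/6$, and
$$\mathbb EF\ge\frac{\theta\|M\|_F^2}{6\sigma^2}. \tag{4}$$

Next, $\nabla F=\frac\theta{2\sigma}\sum_u(\sin t_u)M_u$. Using $\sin^2t\le4\sin^2(t/2)$, we obtain
$$\|\nabla F\|_2^2\le2\beta F,\qquad\text{where }\beta=\frac{\theta\|M\|^2}{2\sigma^2}.$$

For $\lambda>0$, let $\psi(\lambda)=-\ln\mathbb Ee^{-\lambda F}$. Apply Gross's inequality to $f=e^{-\lambda F/2}$ and divide by $\mathbb E[f^2]$. This gives
$$\psi(\lambda)-\lambda\psi'(\lambda)\le\beta\lambda^2\psi'(\lambda).$$
Equivalently, $\psi(\lambda)(1+\beta\lambda)/\lambda$ is nondecreasing. Its limit as $\lambda\to0$ is $\mathbb EF$. By (4),
$$\psi(1)\ge\frac{\mathbb EF}{1+\beta}\ge\frac{\theta\|M\|_F^2}{6\sigma^2+3\theta\|M\|^2}.$$
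Since $\mathbb Ee^{-F}=e^{-\psi(1)}$, the lemma follows. ∎
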